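# RANS: Minimax Regret of Multiuser DNN Partitioning When Devices Are Only Ranked by Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiuser collaborative edge inference, heterogeneous devices learn where to cut a common deep neural network (DNN). The CANS system pools front-end feedback within device types, and its regret over $T$ requests from $K$ types grows as $\sqrt{KT}$. We ask what can be gained if the types are merely ranked from fastest to slowest, with no two assumed similar. The answer depends on how the mix of operators changes along the network. If the mix is constant, our algorithm, Ranked Autodidactic NeuroSurgeon (RANS), has regret $\widetilde O(\sqrt T)$, as for a single device. Over all networks with $P$ layers and a fixed number (at least two) of front-end features, the minimax regret is $\widetilde\Theta(\sqrt{T\min\{K,P,T^{1/5}\}})$. It thus never exceeds $\widetilde O(T^{3/5})$, whereas existing techniques give $T^{2/3}$. We also determine the value of offline inference logs, which reduce regret by a polynomial factor. The upper bounds allow adaptive arrivals and use only end-to-end latency.

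## I. Introduction

A mobile device can speed up DNN inference by running the first layers locally and sending the rest to an edge server [2]. The best cut depends on hardware and link speeds that are rarely known, so it is often learned with a linear bandit algorithm [3].

Wu et al. [1] extended this approach to many users. Their algorithm, FedLinUCB-DW, shares back-end statistics among all devices and front-end statistics among devices of one type. For fixed feature dimensions its regret is $\widetilde O(\sqrt{KT})$. When all devices differ, this is the rate of learning alone.

Two properties of their system go unused. Their device types are performance tiers, so they come with an order. Their front-end features count the work done up to a cut, so they increase along the network. This suggests a question: **how much is it worth to know only which devices are faster?**

The answer is governed by the curve that the front-end features trace as the cut advances. Movement along a ray through the origin is almost free to learn, and the cost comes from changes of direction. Our contributions are as follows.

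1. We bound the regret of RANS on every network in terms of how well its feature curve is approximated by $N$ rays. The bound is $\widetilde O(\sqrt T)$ for the single workload feature of the simulations in [1]. It is at most $\widetilde O(T^{3/5})$ for the per-operator features of their prototype.
2. We prove a lower bound for any given network. It matches the upper bound in the worst case and on three natural families. In one of them, regret first rises and then falls with depth.
3. With offline logs of strength $\rho$ per type and balanced participation, we show that the worst-case rate becomes $\sqrt{T\min\{K,P,T^{1/5},\sqrt{T/(K\rho)}\}}$ for $1\le\rho\le T/K$. In this range, logs affect the bound of [1] only inside a logarithm.

**Notations.** We write $[n]=\{1,\dots,n\}$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\Sigma^+$ is the pseudoinverse. $C$ denotes an absolute constant that may change between lines. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms and factors depending only on the feature dimensions.

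## II. Related Work

| Method | Regret, up to logarithms |
|---|---|
| FedLinUCB-DW [1] | $\sqrt{KT}$ |
| Exponential weights [11], [12] over all monotone assignments | $\sqrt{PT}$ |
| Regression reduction [8] with isotonic regression [9] | $T^{2/3}$ |
| **RANS, any network** | $\sqrt{T\min\{K,P,T^{1/5}\}}$, tight |
| **RANS, constant operator mix** | $\sqrt T$, tight |

*Table I. Guarantees for ranked devices without logs. Rows two and three apply general methods to this problem.*

**Collaborative Edge Inference.** Online partitioning was formulated as a linear bandit in [3] and made cooperative in [1]. Li and Wang [4] study federated linear bandits with shared and client-specific parameters. None of these works uses an order on the clients.

**Bandits with Order Structure.** Chatterjee and Sen [5] show that two arms with means monotone in a context have minimax regret $\widetilde\Theta(T^{2/3})$. This corresponds to ranked parameters with the non-cumulative features $(1,0)$ and $(0,1)$. Han, Zhou and Weissman [6] assume that the optimal action is monotone in the context. For adversarial contexts they prove a lower bound of order $\sqrt{T\min\{K,P,T^{1/3}\}}$, in our notation. Zuo [7] finds the $T^{2/3}$ barrier for one-point feedback on a sum of an increasing and a decreasing loss. Our improvement comes from combining ranked parameters with low-dimensional cumulative features.

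The exponent $3/5$ also occurs in pricing with one covariate, under smoothness and curvature assumptions [10]. We make neither assumption.

**Techniques.** We use exponential weights with linear loss estimates [11], [12], specialists [13], and optimistic regularized leaders [14]. Decomposing decisions into thresholds follows ideas in [9] and [15], and Lemma 1 is Topkis's argument [16]. The new ingredients are the approximation by rays, a score that lets possibly misspecified ray learners be aggregated, and the matching lower bound.

## III. Problem Formulation

### A. Linear Latency Model for Multiuser Inference

We use the model of [1]. A cut $p\in\{0,\dots,P\}$ has known features $x_p=(x_p^f,x_p^b)\in\mathbb R^{d_f}\times\mathbb R^{d_b}$, and $d=d_f+d_b$. Type $k\in[K]$ has an unknown parameter $\theta_k=(\theta_k^f,\theta^b)$ and mean latency
$$L(k,p)=\langle\theta_k^f,x_p^f\rangle+\langle\theta^b,x_p^b\rangle .$$
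Each device may be its own type.

In round $t\in[T]$, where $T\ge2$, a request of type $k_t$ arrives. The type may depend arbitrarily on the past. The learner sees $k_t$, selects $p_t$, and observes $\ell_t=L(k_t,p_t)+\eta_t$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(L(k_t,p_t)-\min_pL(k_t,p)\Big).$$

**Assumption 1.** Given the past, $k_t$ and $p_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. The vectors $x_p^f,x_p^b,\theta_k^f,\theta^b$ have norm at most 1.

### B. Ranked Devices and the Shape of a Network

**Assumption 2.** $0=x_0^f\le x_1^f\le\dots\le x_P^f$ and $0\le\theta_1^f\le\dots\le\theta_K^f$.

The first chain holds for both feature constructions in [1]. The second says that a slower type is at least as slow on every operator. No shape is imposed on the back-end latency.

A *window* is a set of consecutive cuts. Let $\omega_N$ be the least $\omega$ for which the cuts can be split into at most $N$ windows, each having a unit vector $u\ge0$ with
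$$\|x_p^f-\langle u,x_p^f\rangle u\|\le\omega\quad\text{for all $p$ in the window.}$$
Thus $\omega_1=0$ means that the operator mix is constant. Every network satisfies
$$\omega_P=0,\qquad \omega_N\le\sqrt{d_f}/N. \tag{1}$$
For the first statement, use the windows $\{0,1\},\{2\},\dots,\{P\}$. For the second, sort the cuts into $N$ equal bins of $\|x_p^f\|_1\in[0,\sqrt{d_f}]$. By Assumption 2, features in one bin are within $\sqrt{d_f}/N$ of each other.

## IV. Algorithm

### A. Device Grouping and its Limitations

A learner that ignores the ranking can face $K$ unrelated two-armed problems, even when $d_f=P=1$. It then pays order $\sqrt{KT}$. The obvious repair is to merge neighboring types into $N$ groups of diameter about $1/N$. The usual accounting gives $\sqrt{NT}+T/N$, which is at best $T^{2/3}$. This accounting misses two facts.

- **Each group needs only part of the network.** Slower devices cut earlier, so the groups can be chosen with their best cuts in single windows.
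- **Differences along a ray need not be averaged away.** In a straight window, two devices differ by one scalar, and every cut in the window measures that scalar.

RANS uses both facts to replace the error $1/N$ by $\omega_N/N$.

### B. RANS with Ray Specialists and Log Specialists

**Aggregation.** A *specialist* $e$ serves an interval $I_e$ of types. When $k_t\in I_e$, it proposes a distribution $q_t^e$ over cuts, with mean feature $\bar x_t^e$. It keeps a score $\Psi_t^e$, which starts at zero and changes only in those rounds. A *team* is a set of at most $n$ specialists whose intervals partition $[K]$.

By the Kiefer–Wolfowitz theorem [17, Ch. 21], some distribution $\pi^\circ$ on cuts has a second-moment matrix $\Sigma^\circ$ whose range contains all features and which satisfies $x_p^\top(\Sigma^\circ)^+x_p\le d$ for every $p$.

> **Algorithm 1: RANS**
>
> *Input:* specialists $\mathcal E$, team size $n$, rate $\lambda\le1/(8d)$. Set $\gamma=4\lambda d$.
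>
> For $t=1,\dots,T$:
> 1. Observe $k_t$ and collect the proposals of the specialists serving it.
> 2. Give each team $E$ the weight $\exp(-\lambda\sum_{e\in E}\Psi_{t-1}^e)$. For $e$ serving $k_t$, let $\nu_t(e)$ be the fraction of the total weight on teams containing $e$.
> 3. Draw $p_t$ from $\pi_t=(1-\gamma)\sum_e\nu_t(e)q_t^e+\gamma\pi^\circ$ and observe $\ell_t$.
> 4. With $\Sigma_t=\mathbb E_{p\sim\pi_t}x_px_p^\top$, give each such $e$ the estimate $\hat\ell_t^e=(\bar x_t^e)^\top\Sigma_t^+x_{p_t}\ell_t$ and update its score.

Let $\Theta^f$ and $\Theta^b$ be $1/T$-nets of the unit balls of $\mathbb R^{d_f}$ and $\mathbb R^{d_b}$, with $|\Theta^f||\Theta^b|\le(3T)^d$.

**Ray specialists.** Fix $N\in[K]$ and windows attaining $\omega_N$. Split each window by the dyadic range $(2^{-i},2^{1-i}]$ containing $\langle u,x_p^f\rangle$, for $1\le i\le\lceil\log_2T\rceil$. On such a piece $J$, put $\varphi_p=2^i\langle u,x_p^f\rangle$ and $u_J=2^{-i}u$. On the leftover piece, put $\varphi_p=1$ and $u_J=0$.

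This gives a partition $\mathcal J$ into at most $N(1+\lceil\log_2T\rceil)$ windows. On each $J\in\mathcal J$, the profile $\varphi$ is nondecreasing, lies in $[1,2]$, and satisfies
$$\|x_p^f-\varphi_pu_J\|\le\omega_N+1/T. \tag{2}$$

There is one ray specialist for each interval $I\subseteq[K]$, window $J=\{a,\dots,b\}\in\mathcal J$ and guess $\vartheta\in\Theta^f\times\Theta^b$. The team size is $n=|\mathcal J|+N$.

The specialist's state is a tuple $\mu=(\mu_j)_{a<j\le b}$ of distributions on $\{0,\dots,K\}$. Here $\mu_j$ describes the slowest type that runs layer $j$ locally. We require $Q_j^\mu(k)=\mu_j(\{k,\dots,K\})$ to be nonincreasing in $j$ for every $k$. Let $q_k^\mu$ be the distribution on $J$ with $\Pr(p\ge j)=Q_j^\mu(k)$. Start from
$$G_0(\mu)=\frac1\lambda\sum_jw_j\,\mathrm{KL}(\mu_j\,\|\,\mathrm{uniform}),\qquad w_j=\varphi_j-\varphi_{j-1}.$$

When $k_t\in I$, the specialist proposes $q_t^e=q_{k_t}^{\mu^t}$, where $\mu^t$ minimizes
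$$A_t(\mu)=G_{t-1}(\mu)+\mathbb E_{p\sim q_{k_t}^\mu}\langle\vartheta,x_p\rangle.$$
It then attributes its whole prediction error to movement along the ray. With $\bar\varphi_t=\mathbb E_{p\sim q_t^e}\varphi_p$, it sets
$$\hat s_t=\frac{\hat\ell_t^e-\langle\vartheta,\bar x_t^e\rangle}{\bar\varphi_t},\qquad G_t(\mu)=A_t(\mu)+\hat s_t\,\mathbb E_{p\sim q_{k_t}^\mu}\varphi_p .$$
In other rounds $G_t=G_{t-1}$. Its score is $\Psi_t^e=\min_\mu G_t(\mu)$.

**Log specialists.** Suppose each type has offline front-end measurements at predetermined cuts, with independent centered 1-sub-Gaussian noise and Gram matrix $\Sigma_k^{\rm off}\succeq\rho I$. Let $\tilde\theta_k^f$ be the least-squares estimate.

Use the windows given by $N$ equal bins of $\|x_p^f\|_1$, and teams of size $n=N$. For an interval $I$, such a window $J$, and $\vartheta^b\in\Theta^b$, the log specialist always follows a nonincreasing map $h:I\to J$ minimizing
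$$\sum_{k\in I}\Big(\langle\tilde\theta_k^f,x_{h(k)}^f\rangle+\langle\vartheta^b,x_{h(k)}^b\rangle\Big).$$
Its score is the sum of its estimates $\hat\ell_t^e$.

### C. Theoretical Performance Guarantee

Assumptions 1 and 2 are in force throughout. Put $\Lambda=\ln(2KT)$ and $\lambda=\min\{1/(8d),\Lambda\sqrt{N/T}\}$. All proofs are in the supplementary material.

**Theorem 1.** For every $N\in[K]$, RANS with ray specialists satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le Cd\Lambda\sqrt{NT}+3\sqrt{d_f}\,\frac{\omega_N}{N}\,T .$$
The last term can be dropped if $N=K$. If each device has its own front-end parameter in the unit ball, within $\epsilon$ of that of its type, the bound grows by at most $5\epsilon T$. The algorithm need not know $\epsilon$.

**Theorem 2.** Suppose each type has a log as above and makes at most $2T/K$ requests. Let $\tau=T/(K\rho)$. RANS with log specialists and $N=\lceil\sqrt\tau\rceil$ satisfies
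$$\mathbb E\,\mathrm{Reg}(T)\le Cd\Lambda\sqrt T\,(1+\tau^{1/4}).$$

**Theorem 3.** Let $N\le K\le T$. Consider any network with cuts $c_0<\dots<c_N=P$ such that the vectors $y_i=x_{c_i}^f$ satisfy
$$\|y_0\|\ge\tfrac12,\qquad 0<\beta\le\angle(y_{i-1},y_i)\le2\beta\quad(i\in[N]).$$
Let $D\le1$ be the largest distance from any $x_p^f$ to any line $\mathbb Ry_i$. Allow any fixed log designs with $\Sigma_k^{\rm off}\preceq\bar\rho I$. Then there are back-end features with $d_b=1$ such that every learner, for some ranked parameters, has
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac T{4400}\min\left\{\sqrt{\frac NT},\ \frac{\beta}{N\sqrt{d_f}},\ \frac{\beta^2}{D^2},\ \beta\sqrt{\frac N{K\bar\rho}}\right\}. \tag{3}$$
The last entry is omitted when there are no logs. The bound holds with round-robin arrivals and standard Gaussian noise, even if the back-end latency is known exactly.

**Case study.** Fix the dimensions, let $K\le T$, and suppose there are no logs. For given front-end features, let $\mathcal R^*$ be the minimax regret under the worst choice of back-end features.

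*(a) Constant mix.* Suppose $\omega_1=0$ and $\|x_P^f\|\ge1/2$. This covers a single workload feature, and a stack of identical blocks cut between blocks. Then
$$\mathcal R^*=\widetilde\Theta(\sqrt T).$$

*(b) Drifting mix.* Let $P\ge2$ and $0<\alpha\le1/2$. For $p\ge1$, let $x_p^f=\frac{1+z}2(\cos\alpha z,\sin\alpha z)$ with $z=\frac{p-1}{P-1}$, so the mix turns steadily through the angle $\alpha$. Then
$$\mathcal R^*=\widetilde\Theta\Big(\min\big\{\sqrt{KT},\ \sqrt{PT},\ \sqrt T+\alpha^{1/5}T^{3/5}\big\}\Big).$$

*(c) Alternating mix.* Let $P$ be a multiple of 4 and $x_p^f=\frac{\sqrt2}P(\lceil p/2\rceil,\lfloor p/2\rfloor)$. This models a transformer that may also be cut between its attention and feed-forward layers. Then
$$\mathcal R^*=\widetilde\Theta\Big(\min\big\{\sqrt{KT},\ \sqrt{PT},\ \sqrt T+T^{2/3}P^{-1/3}\big\}\Big).$$
For large $K$, this rises to $T^{3/5}$ at depth $T^{1/5}$ and falls back to $\sqrt T$ at depth $\sqrt T$.

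**Corollary 1.** Let $P\ge2$ and $K\le T$. For fixed $d_f\ge2$, the minimax regret over all networks is
$$\widetilde\Theta\Big(\sqrt{T\min\{K,P,T^{1/5}\}}\Big).$$
In the setting of Theorem 2, with $d_f=2$ and $1\le\rho\le T/K$, it is
$$\widetilde\Theta\Big(\sqrt{T\min\{K,P,T^{1/5},\sqrt\tau\}}\Big).$$

For example, take $M$ different devices with $T_1$ requests each. The bound of [1] is $\widetilde O(\sqrt{T_1})$ per device, however large $M$ is. A ranking gives $\widetilde O(T_1^{3/5}M^{-2/5})$ on every network. Logs restore the full $M^{-1/2}$ gain of a homogeneous fleet, at the price of a factor $1+(T_1/\rho)^{1/4}$.

### D. Computation and Communication Complexity

The weights $\nu_t$ are computed by dynamic programming over interval endpoints and team size. There are at most $K^2|\mathcal J|(3T)^d$ ray specialists, each solving convex programs in $O(KP)$ variables. This count is polynomial for fixed $d$, but large. The worst-case rate is available much more cheaply.

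**Proposition 1.** Use one specialist for each interval and each single cut, scored by $\sum_t\hat\ell_t^e$, with teams of size $N$. For a suitable $\lambda$,
$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{dNT\ln(2KP)}+d_fT/N^2 .$$
The last term can be dropped if $N\ge\min\{K,P+1\}$. Each round takes $O(NKP+Pd^2+d^3)$ operations.

RANS runs at the server. Each request needs one cut index sent down and one latency sent up. This is more frequent than the event-triggered communication of [1].

## V. Conclusion

A speed ranking can replace the assumption that devices are nearly identical. The remaining cost of heterogeneity is set by how the operator mix turns along the network, and the regret ranges from $\sqrt T$ to $T^{3/5}$. Our results are theoretical, and we report no experiments. We have not determined the optimal dependence on the feature dimensions, the exact rate for every individual network, or whether logarithmically many messages per device suffice.

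---

# Supplementary Material

## Notations

Let $p^*(k)$ be the smallest minimizer of $L(k,\cdot)$. Let $L_t(p)$ be the mean latency of the device active in round $t$. It is linear in $x_p$, satisfies $|L_t|\le2$, and is within $\epsilon$ of $L(k_t,p)$. Outside Theorem 1, $\epsilon=0$. For a distribution $q$, write $L_t(q)=\mathbb E_{p\sim q}L_t(p)$. The expectation $\mathbb E_t$ conditions on the logs, the past and the active device.

## Proofs of the Regret Upper Bounds

**Lemma 1 (Monotone Optimal Cuts).** *The map $p^*$ is nonincreasing.*

*Proof.* Let $k'>k$ and $p>a=p^*(k)$. Then
$$L(k',p)-L(k',a)=L(k,p)-L(k,a)+\langle\theta_{k'}^f-\theta_k^f,x_p^f-x_a^f\rangle\ge0 .$$
Hence the smallest minimizer for $k'$ is at most $a$. ∎

**Lemma 2 (Aggregation).** *Suppose every specialist satisfies, whenever $k_t\in I_e$,*
$$\Psi_t^e-\Psi_{t-1}^e\ge\hat\ell_t^e-\frac\lambda8\big(|\hat\ell_t^e|+2\big)^2. \tag{4}$$
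*Then for every team $E$,*
$$\mathbb E\sum_tL_t(p_t)\le\mathbb E\sum_{e\in E}\Psi_T^e+\frac{n\ln(1+|\mathcal E|)}\lambda+C\lambda dT .$$

*Proof.* Let $W_t$ be the total team weight after round $t$. Then $W_0\le(1+|\mathcal E|)^n$ and $\ln W_T\ge-\lambda\sum_{e\in E}\Psi_T^e$.

Fix $t$. Put $a_e=(\bar x_t^e)^\top\Sigma_t^+x_{p_t}$ and $z_e=\lambda(|\hat\ell_t^e|+2)$. Since $\Sigma_t\succeq\gamma\Sigma^\circ$, we have $|a_e|\le d/\gamma$. Therefore
$$z_e\le(|\ell_t|+2)/4\le Z:=1+|\eta_t|/4 .$$
For $|v|\le z$,
$$e^{v+z^2/8}=e^v+e^v(e^{z^2/8}-1)\le1+v+z^2e^{z+z^2/8}.$$
Each team has exactly one member serving $k_t$. So (4) and $\ln(1+v)\le v$ give
$$\ln\frac{W_t}{W_{t-1}}\le\sum_e\nu_t(e)\Big(-\lambda\hat\ell_t^e+2\lambda^2(a_e^2\ell_t^2+4)e^{Z+Z^2/8}\Big).$$

By Assumption 1, the conditional mean of $(1+\ell_t^2)e^{Z+Z^2/8}$ given $p_t$ is at most $C$. Also $\mathbb E_t\hat\ell_t^e=L_t(q_t^e)$. Writing $q_t=\sum_e\nu_t(e)q_t^e$, Jensen's inequality gives
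$$\sum_e\nu_t(e)\,\mathbb E_ta_e^2=\sum_e\nu_t(e)(\bar x_t^e)^\top\Sigma_t^+\bar x_t^e\le\mathbb E_{p\sim q_t}x_p^\top\Sigma_t^+x_p\le\frac d{1-\gamma}\le2d .$$
Thus $\mathbb E_t\ln(W_t/W_{t-1})\le-\lambda L_t(q_t)+C\lambda^2d$. Sum over $t$ and use $L_t(\pi_t)\le L_t(q_t)+4\gamma$. ∎

**Lemma 3 (Ray Specialists).** *Every ray specialist $e=(I,J,\vartheta)$ satisfies (4). Suppose in addition that whenever $k_t\in I$ there is a scalar $s_t$ with*
$$|L_t(p)-\langle\vartheta,x_p\rangle-s_t\varphi_p|\le\zeta\quad\text{for all }p\in J. \tag{5}$$
*Then for every fixed nonincreasing $h:I\to J$,*
$$\mathbb E\,\Psi_T^e\le\frac{\ln(K+1)}\lambda+\mathbb E\sum_{t:k_t\in I}\big(L_t(h(k_t))+3\zeta\big).$$

*Proof.* The states form a compact convex set, $q_k^\mu$ is affine in $\mu$, and $\sum_jw_j\le1$. The all-uniform state is feasible, so $\Psi_0^e=0$.

Fix a round with $k_t\in I$ and a state $\mu$. Put $\delta_j=Q_j^\mu(k_t)-Q_j^{\mu^t}(k_t)$, so that $\|\mu_j-\mu_j^t\|_1\ge2|\delta_j|$. Negative entropy is 1-strongly convex in the $\ell_1$ norm, and $A_t-G_0$ is affine. Since $\mu^t$ minimizes $A_t$,
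$$A_t(\mu)\ge A_t(\mu^t)+\frac2\lambda\sum_jw_j\delta_j^2 .$$
The mean of $\varphi$ under $q_{k_t}^\mu$ is $\bar\varphi_t+\sum_jw_j\delta_j$. Also $A_t(\mu^t)\ge\Psi_{t-1}^e+\langle\vartheta,\bar x_t^e\rangle$. Hence
$$G_t(\mu)\ge A_t(\mu^t)+\hat s_t\bar\varphi_t+\sum_jw_j\Big(\frac{2\delta_j^2}\lambda+\hat s_t\delta_j\Big)\ge\Psi_{t-1}^e+\hat\ell_t^e-\frac{\lambda\hat s_t^2}8 .$$
Since $\bar\varphi_t\ge1$, we have $|\hat s_t|\le|\hat\ell_t^e|+2$. This proves (4), whether or not the specialist's model is correct.

For the second claim, let $\mu_j$ be the point mass at the largest $k\in I$ with $h(k)\ge j$, or at 0 if there is none. This state is feasible, plays $h(k)$ for each $k\in I$, and has $G_0(\mu)\le\ln(K+1)/\lambda$. Therefore
$$\Psi_T^e\le\frac{\ln(K+1)}\lambda+\sum_{t:k_t\in I}\big(\langle\vartheta,x_{h(k_t)}\rangle+\hat s_t\varphi_{h(k_t)}\big).$$
Averaging (5) over $q_t^e$ gives $|\mathbb E_t\hat s_t-s_t|\le\zeta$. By (5) and $\varphi\le2$, each summand has conditional mean at most $L_t(h(k_t))+3\zeta$. ∎

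**Proof of Theorem 1.** If $\lambda=1/(8d)$, the bound follows from $\mathrm{Reg}(T)\le4T$. So assume $\lambda=\Lambda\sqrt{N/T}$.

Label type $k$ by the window of $\mathcal J$ containing $p^*(k)$, and by the bin containing $\|\theta_k^f\|_1$ among $N$ equal bins of $[0,\sqrt{d_f}]$. Both labels are monotone in $k$. They therefore split $[K]$ into at most $n$ intervals with constant labels.

Take one such interval $I$, with window $J$ and first type $k_0$. Choose a net point $\vartheta$ whose two components are each within $1/T$ of those of $\theta_{k_0}$. For $k\in I$, the vector $g_k=\theta_k^f-\theta_{k_0}^f$ satisfies $0\le g_k\le\theta_k^f$. Hence
$$\|g_k\|\le1,\qquad\|g_k\|\le\|\theta_k^f\|_1-\|\theta_{k_0}^f\|_1\le\sqrt{d_f}/N .$$
Now $L(k,p)=\langle\theta_{k_0},x_p\rangle+\langle g_k,x_p^f\rangle$. By (2), condition (5) holds with
$$s_t=\langle g_{k_t},u_J\rangle,\qquad\zeta=\sqrt{d_f}\,\omega_N/N+3/T+\epsilon .$$
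If $N=K$, use singleton intervals instead. Then $g_k=0$ and the first term of $\zeta$ disappears.

These specialists form a team. Apply Lemma 3 to each with $h=p^*$, and then Lemma 2. Since $L_t(p^*(k_t))\le\min_pL_t(p)+2\epsilon$,
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{n\big(\ln(1+|\mathcal E|)+\ln(K+1)\big)}\lambda+C\lambda dT+(3\zeta+2\epsilon)T .$$
Finally, $n\le CN\Lambda$ and $\ln(1+|\mathcal E|)\le Cd\Lambda$. Substituting $\lambda$ completes the proof. ∎

**Proof of Theorem 2.** As before, we may assume $\lambda=\Lambda\sqrt{N/T}\le 1/(8d)$, so $N\le T$. Log specialists satisfy (4) by definition.

For each window $J=\{a,\dots,b\}$, let $I=\{k:p^*(k)\in J\}$. By Lemma 1 the nonempty sets $I$ are intervals. Together with a net point $\vartheta^b$ within $1/T$ of $\theta^b$, they define a team. Let $r_k\ge0$ be the regret of the cut this team assigns to type $k$.

Put $\xi_k=\tilde\theta_k^f-\theta_k^f$. These vectors are independent, and each coordinate is sub-Gaussian with variance proxy $1/\rho$. Let $S_I$ be the maximum of $\|\sum_{k\in I'}\xi_k\|_\infty$ over prefixes $I'$ of $I$. The sub-Gaussian maximal inequality gives
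$$\mathbb ES_I\le\sqrt{2|I|\ln(2d_fK)/\rho}.$$

For nonincreasing $h:I\to J$, each set $\{k:h(k)\ge j\}$ is a prefix of $I$. Since the layer increments are nonnegative,
$$\Big|\sum_{k\in I}\langle\xi_k,x_{h(k)}^f-x_a^f\rangle\Big|=\Big|\sum_{a<j\le b}\Big\langle x_j^f-x_{j-1}^f,\sum_{k:h(k)\ge j}\xi_k\Big\rangle\Big|\le\frac{\sqrt{d_f}}NS_I .$$
Apply this to the specialist's minimizer and to $p^*$. The minimizing property yields
$$\sum_{k\in I}r_k\le\frac{2\sqrt{d_f}}NS_I+\frac{2|I|}T .$$

There are at most $N$ intervals, so $\sum_I\sqrt{|I|}\le\sqrt{NK}$. Each type arrives at most $2T/K$ times and $r_k\ge0$. Hence
$$\mathbb E\sum_tr_{k_t}\le4\sqrt{2d_f\ln(2d_fK)}\,\sqrt{T\tau/N}+4 .$$
A log specialist's expected score equals the expected total latency of its proposals. Lemma 2 therefore adds at most $Cd\Lambda\sqrt{NT}$. Now substitute $N=\lceil\sqrt\tau\rceil$. ∎

## Proof of the Regret Lower Bound

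**Proof of Theorem 3.** Let $\Delta$ be $1/1100$ times the minimum in (3). We prove the lower bound $T\Delta/4$.

*Construction.* Split the types into $N$ consecutive blocks whose sizes differ by at most one, numbered from slowest to fastest. Block $j$ has at most $2K/N$ types and receives $n_j\le4T/N$ requests. Put
$$u=\mathbf 1/\sqrt{d_f},\qquad s_j=(2-j/N)/8,\qquad h_j=\langle u,y_j-y_{j-1}\rangle .$$
Let the back-end latency be $\sum_{l>i}s_lh_l$ at the marked cut $c_i$, and 1 at every unmarked cut. These values lie in $[0,1]$ and vanish at $P$. Take them as the back-end features, with $\theta^b=1$. The noise is standard Gaussian and affects only the front end.

Angles between nonnegative vectors are at most $\pi/2$. So the distance from $y_j$ to $\mathbb Ry_{j-1}$ is at least $\frac12\sin\beta\ge\beta/4$. It follows that $h_j\ge\beta/(4\sqrt{d_f})$, and that there is a vector $v_j$ with
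$$\langle v_j,y_{j-1}\rangle=0,\qquad\langle v_j,y_j\rangle=\Delta,\qquad\|v_j\|\le4\Delta/\beta\le\frac1{16N\sqrt{d_f}} .$$

For $\sigma\in\{\pm1\}^N$, give every type in block $j$ the parameter $s_ju+\sigma_jv_j$. Consecutive vectors $s_ju$ differ by $1/(8N\sqrt{d_f})$ in each coordinate, and $s_j\in[1/8,1/4]$. Thus Assumptions 1 and 2 hold for every $\sigma$.

*Information costs regret.* Fix block $j$, and let $r(p)$ be its regret at cut $p$. We claim that every cut other than $c_{j-1}$ and $c_j$ is slower than $c_{j-1}$ by at least $\Delta$, and that
$$\langle v_j,x_p^f\rangle^2\le\Delta^2+256\,\Delta\,r(p)\quad\text{for all }p. \tag{6}$$
Inequality (6) is immediate at $c_{j-1}$ and $c_j$.

Without the perturbation $v_j$, moving from $c_{i-1}$ to $c_i$ changes the latency by $(i-j)h_i/(8N)$. So $c_{j-1}$ and $c_j$ tie. A marked cut $m\ge1$ steps outside this pair is slower by at least
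$$\frac{m^2\beta}{64N\sqrt{d_f}}\ge17m^2\Delta .$$
Its angle to $y_{j-1}$ is at most $2\beta(m+1)$, so $|\langle v_j,x_p^f\rangle|\le16m\Delta$. With the perturbation, it is therefore slower than $c_{j-1}$ by at least $m^2\Delta$. Both claims follow for marked cuts.

The latency at $c_{j-1}$ is at most the unperturbed latency at $P$, which is at most $1/4$. An unmarked cut is thus slower by at least $3/4$. It also satisfies $\langle v_j,x_p^f\rangle^2\le16\Delta^2D^2/\beta^2\le16\Delta$. This proves the claims.

*Testing one sign.* Fix all signs except $\sigma_j$. Let $\mathbb P_\pm$ be the two laws of the logs and the interaction. Let $R_\pm$ be the expected regret on block $j$ under each.

Suppose $R_+\le n_j\Delta$. A measurement of block $j$ at cut $p$ has divergence $2\langle v_j,x_p^f\rangle^2$, and other measurements have none. The chain rule and (6) give
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2n_j\Delta^2+512\Delta R_++\frac{4K\bar\rho}N\|v_j\|^2\le\frac{2056\,T\Delta^2}N+\frac{64K\bar\rho\Delta^2}{N\beta^2}\le\frac12 .$$
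By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $V\in[0,n_j]$ count the requests of block $j$ served at $c_j$. This cut costs $\Delta$ when $\sigma_j=1$. Every other cut costs at least $\Delta$ when $\sigma_j=-1$. Hence
$$R_++R_-\ge\Delta(\mathbb E_+V+n_j-\mathbb E_-V)\ge n_j\Delta/2 .$$
The same conclusion is trivial if $R_+>n_j\Delta$. Averaging over $\sigma$ and summing over $j$ gives $T\Delta/4$. ∎

## Proofs for the Case Study and Corollary 1

Without logs, every network with $\|x_P^f\|\ge1/2$ has $\mathcal R^*=\Omega(\sqrt T)$. To see this, give all types the parameter $(\frac12\pm\delta)x_P^f/\|x_P^f\|$, with a common sign and $\delta=1/(4\sqrt T)$. Let the back-end latency be $\|x_P^f\|/2$ at cut 0, zero at $P$, and 1 elsewhere. The two instances have different optimal cuts, gaps at least $\delta/2$, and divergence at most $1/8$. The testing step above applies.

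**(a)** Use Theorem 1 with $N=1$.

**(b)** Both coordinates increase in $z$ because $\alpha\le1/2$. Splitting the angle evenly gives $\omega_N\le\alpha/N$. For the upper bound, use Theorem 1 and (1) with $N=\min\{K,P,\lceil(\alpha^2T)^{1/5}\rceil\}$.

For the lower bound, let $N\le P-1$ and mark cuts at spacing $\lfloor(P-1)/N\rfloor$, ending at $P$. Then $\beta\ge\alpha/(2N)$ and $D\le\alpha$. So (3) is at least a constant times
$$\min\Big\{\sqrt{NT},\ \alpha T/N^2,\ \alpha T/\sqrt{NK\bar\rho}\Big\}. \tag{7}$$
Without logs, take $N=\min\{K,P-1,\lfloor(\alpha^2T)^{1/5}\rfloor\}$. If this is zero, use the $\Omega(\sqrt T)$ bound.

**(c)** Even cuts lie on the diagonal and odd cuts are at distance $1/P$ from it. Hence $\omega_N\le1/P$. Use Theorem 1 with $N=\min\{K,P,\lceil(T/P^2)^{1/3}\rceil\}$.

For $N\le P/4$, the last $N+1$ cuts have norms in $[3/4,1]$. Their consecutive angles lie in $[1/P,2/P]$, and $D\le3/P$. Apply Theorem 3 with $\beta=1/P$ and $N=\min\{K,P/4,\lfloor(T/P^2)^{1/3}\rfloor\}$. If this is zero, again use the $\Omega(\sqrt T)$ bound.

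**Corollary 1.** The upper bounds follow from Theorem 1 and (1) with $N=\min\{K,P,\lceil T^{1/5}\rceil\}$, and from Theorem 2. The first lower bound is (b) with $\alpha=1/2$, padded with zero coordinates.

For the second, log cuts 1 and $P$ of that network $\lceil C\rho\rceil$ times each. Their features have norm at least $1/2$ and make the angle $1/2$. For a large enough $C$, this gives $\rho I\preceq\Sigma_k^{\rm off}\preceq\bar\rho I$ with $\bar\rho=O(\rho)$. Apply (7) with $N=\min\{K,P-1,\lfloor T^{1/5}\rfloor,\lfloor\sqrt\tau\rfloor\}$. ∎

## Proof of Proposition 1

By Lemma 1, $z(k)=\|\theta_k^f\|_1-\|x_{p^*(k)}^f\|_1$ is nondecreasing. It lies in $[-\sqrt{d_f},\sqrt{d_f}]$. Split this range into $N$ equal bins, and assign every type in a bin the optimal cut of the bin's first type $k_0$. The regret of type $k$ is then at most
$$\langle\theta_k^f-\theta_{k_0}^f,\ x_{p^*(k_0)}^f-x_{p^*(k)}^f\rangle\le\frac{(z(k)-z(k_0))^2}4\le\frac{d_f}{N^2}.$$
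Here both vectors are nonnegative and their $\ell_1$ norms sum to $z(k)-z(k_0)$. If $N\ge\min\{K,P+1\}$, some team plays $p^*$ exactly. Lemma 2, with $|\mathcal E|\le K^2(P+1)$ and $\lambda=\min\{1/(8d),\sqrt{N\ln(2KP)/(dT)}\}$, gives the regret bound.

For the running time, let $S(k,p)$ be the cumulative estimated latency of cut $p$ on type $k$. Let $F(k,p,i)$ be the total weight of partial teams that cover $[k]$ with $i$ members and end with cut $p$. Then
$$F(k,p,i)=e^{-\lambda S(k,p)}\Big(F(k-1,p,i)+\sum_{p'}F(k-1,p',i-1)\Big).$$
This recursion and its mirror image give the marginal distribution of the cut at $k_t$ in $O(NKP)$ operations. Forming $\Sigma_t^+$ and the estimates takes $O(Pd^2+d^3)$ more. ∎
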